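# The Cost of Nonparametric Robustness in Dynamic Pricing with Censored Demand and Adaptive Inventory

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic pricing with censored demand and adversarial inventory, regret $\tilde O(\sqrt T)$ is attainable for linear demand (Xu et al., 2026), and $\tilde O(T^{2/3})$ for arbitrary monotone demand (Zhang et al., 2026). We ask how much a policy with the second guarantee can gain when demand happens to be linear. Our main result is a lower bound: if inventory may react to past prices and sales, every such policy has regret $\tilde\Omega(T^{3/5})$ on a linear instance. More generally, worst-case regret $\epsilon T$ on monotone demand costs $\tilde\Omega(\epsilon^{-9/5})$ on linear demand. We nearly match this bound with an algorithm, Nested-Audit, that pays $\tilde O(\sqrt T+\epsilon^{-\alpha})$, where $\alpha=(5+\sqrt5)/4<1.81$. The best regret exponent on linear demand for a minimax-optimal policy therefore lies between $0.600$ and $0.604$. The cost is caused by adaptivity: for inventory fixed in advance, Nested-Audit attains $\tilde O(\sqrt T)$ and $\tilde O(T^{2/3})$ simultaneously.

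## 1 Introduction

A seller who learns prices online must decide how much to assume about demand. A parametric model can be learned quickly but may be wrong. A nonparametric model is safer, but its worst-case regret has order $T^{2/3}$ (Kleinberg and Leighton, 2003).

Two recent papers study these options when an adversary supplies a perishable inventory in each round and the seller observes only sales. Xu et al. (2026) assume linear demand with additive noise and obtain $\tilde O(\sqrt T)$ regret. Zhang, Wang and Luo (2026) assume only that expected sales decrease with price, and they let inventory react to the past. Their Threshold-UCB algorithm has the minimax regret $\tilde O(T^{2/3})$. In their experiments it also comes close to the specialized algorithm on linear instances. Its worst-case exponent cannot be improved, but one might hope to improve its guarantee on those instances.

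> *Can one policy attain both rates? If not, how small can the regret of a minimax-optimal policy be on linear demand?*

**Contributions.** We settle the first question and determine the exponent in the second to within $0.004$.

- In Section 3.1, we show that both rates are attainable at once when the inventory sequence is fixed in advance (Theorem 3.1).
- In Section 3.2, we treat adaptive inventory. Nested-Audit has regret $\tilde O(\epsilon T)$ on monotone demand and $\tilde O(\sqrt T+\epsilon^{-\alpha})$ on linear demand, with $\alpha=(5+\sqrt5)/4$ (Theorem 3.2).
- In Section 4, we prove our main result: no policy can replace $\alpha$ by a number below $9/5$ (Theorem 4.1). In particular, no policy attains both rates in the model of Zhang et al. (2026).

The table gives the two ends of the tradeoff, up to logarithms. We do not close the gap between $9/5$ and $\alpha\approx1.809$.

| Inventory | Regret on linear demand, given $T^{2/3}$ on monotone demand | Regret on monotone demand, given $\sqrt T$ on linear demand |
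|---|---|---|
| Fixed in advance | $T^{1/2}$ | $T^{2/3}$ |
| Adaptive, lower bound | $T^{3/5}$ | $T^{13/18}\approx T^{0.7222}$ |
| Adaptive, upper bound | $T^{0.6031}$ | $T^{0.7237}$ |

### 1.1 Related Work

**Costs of adaptation.** Small bandit regret on one class can force large regret on another (Lattimore, 2015). Such tradeoffs are known for unknown smoothness, both in continuum-armed bandits (Locatelli and Carpentier, 2018; Hadiji, 2019) and in pricing (Ye and Jiang, 2023). Those lower bounds use no contexts. They cannot explain ours, since by Theorem 3.1 our two classes do not conflict at constant inventory.

**Adaptive adversaries.** The closest lower-bound technique is that of Marinov and Zimmert (2021), whose adversary changes the best arm once the learner has played it often enough. We borrow this idea of retreating before the learner has enough evidence. Here, however, demand is stationary and information is shared across inventories, as in cross-learning (Balseiro et al., 2019). After a retreat the hidden price can still be tested, and the retreat tells the learner where to look. A retreat that ended all testing would suggest a cost of $\epsilon^{-2}$, which Theorem 3.2 refutes. Jin (2026) shows that adaptive action sets change the dimension dependence of linear bandit regret. Our separation is in the exponent of $T$.

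**Testing a simple model.** Running a specialized policy until a test fails is a standard design (Bubeck and Slivkins, 2012; Chatterji et al., 2020), as are randomly timed checks at several accuracies (Auer et al., 2019). From Zhang et al. (2026) we take the use of clipped sales and the fit from two uncensored prices. Our addition is a hierarchy that resumes tests after the inventory interrupts them.

## 2 Problem Formulation

**Notation.** We normalize the largest price and inventory to one. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log T$. Upper bounds may also depend on the constants in Assumption 2.2, and $T$ is taken sufficiently large.

**Problem setting.** In round $t$, the learner sees an inventory $\gamma_t\in[0,1]$, posts $p_t\in[0,1]$, and observes $X_t=\min\{Y_t(p_t),\gamma_t\}$. The nonnegative demand functions $Y_t(\cdot)$ have a common law, and each is independent of everything determined before it. Write $F_p$ for the CDF of $Y_t(p)$, and set
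$$s(p,\gamma)=\mathbb E\min\{Y_t(p),\gamma\}=\int_0^\gamma(1-F_p(y))\,dy,\qquad R(p,\gamma)=p\,s(p,\gamma).$$

An *environment* consists of a demand law and an inventory rule. The rule is *oblivious* if the sequence is fixed in advance. It is *adaptive* if $\gamma_t$ may be any randomized function of the first $t-1$ rounds.

**Assumption 2.1 (Monotone environment).** For every $\gamma$, the function $s(\cdot,\gamma)$ is nonincreasing.

Under this assumption, lowering a price by at most $h$ loses at most $h$ in revenue.

**Assumption 2.2 (Linear environment).** Positive constants $a_{\max},b_{\min},b_{\max},c,L,\gamma_{\min}$ are known, with $a_{\max}-b_{\min}+c<\gamma_{\min}\le1$. Demand follows a *linear law* $Y_t(p)=a-bp+N_t$, where
$$a\le a_{\max},\qquad b_{\min}\le b\le b_{\max},\qquad b+c<a\le2b,$$
and $N_t\in[-c,c]$ has mean zero and an $L$-Lipschitz CDF. Every inventory is at least $\gamma_{\min}$.

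Every linear environment is monotone. We put $\kappa=\frac12\min\{\gamma_{\min},b_{\min}/2\}$.

**Goal.** Regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big[\sup_pR(p,\gamma_t)-R(p_t,\gamma_t)\Big].$$
We want one policy with small expected regret on both classes.

### 2.1 Relation to the models of Xu et al. and Zhang et al.

Xu et al. (2026) analyze oblivious inventory and also require $2c<\gamma_t<a-c$. Our upper bounds do not need this condition, and our lower-bound instance satisfies it.

Zhang et al. (2026) allow inventory to depend on the learner's entire random seed. Our lower bound does not use that power, so it holds under either convention. Our upper bounds use the usual convention that inventory cannot depend on coins the learner has yet to toss.

## 3 Algorithm

Nested-Audit fits a linear law, follows its recommended prices, and checks it at random times. If a check fails, it raises an *alarm* and gives the remaining rounds to a fresh copy of Threshold-UCB. We first describe the framework common to both inventory models.

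The inputs are $\epsilon=2^{-m}\in[T^{-1/3},1/4]$, an integer $r\ge0$, and powers of two $w_0\le\dots\le w_{r+1}\le1$ with $\sqrt\epsilon\le w_0\le2\sqrt\epsilon$. Set $w_{-1}=\epsilon$. Rounding a general $\epsilon$ up to a power of two affects only constants.

**Fitting stage.** Let $\delta=\min\{1/2,(\gamma_{\min}-a_{\max}+b_{\min}-c)/b_{\max}\}$. Post the prices $1$ and $1-\delta$ for $\lceil\sqrt T\rceil$ rounds each. Choose a linear law whose CDFs at both prices are uniformly within $T^{-1/4}\log T$ of the empirical CDFs of sales. If there is none, raise the alarm.

Let $\hat R$ be the fitted revenue, let $\pi(\gamma)$ maximize $\hat R(\cdot,\gamma)$, and put $e=R-\hat R$.

**Auditors.** There is one auditor for each pair $(h,w)$ of powers of two with $\epsilon\le h\le w\le1/2$. We order the auditors so that $h$ is nonincreasing.

For $0\le k\le r+1$, the auditor's *level-$k$ regions* are the inventory intervals $(jv,(j+1)v]$, where $v=\min\{w,w_k\}$. Regions at different levels are separate objects even when their intervals coincide.

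Let $\lfloor\gamma\rfloor_v$ be the largest multiple of $v$ strictly below $\gamma$. The auditor's *band* at $\gamma$ is the possibly degenerate interval $[\lfloor\gamma\rfloor_{2w},\lfloor\gamma\rfloor_w]$. All inventories in a region have the same band and lie above it.

**Probes.** Each region of level at most $r$ may hold one *probe*, which is a pair of prices $(p,p')$. For its band $I=[y,y']$, write $f(p,I)=f(p,y')-f(p,y)$. The probe's *discrepancy* is $e(p,I)-e(p',I)$.

A probe is served $2n$ times, where $n=\lceil8(mw/h)^2\log T\rceil$. The first $n$ services post $p$ and the others post $p'$. Each records
$$p_t\big(\min\{X_t,y'\}-\min\{X_t,y\}\big)\in[0,w],$$
which has mean $R(p_t,I)$. After $2n$ services the probe is *completed* and removed. It raises the alarm if its empirical discrepancy exceeds $5h/m$.

New probes use the price sets and rates
$$\mathcal Q_h(\gamma)=\{p\in h\mathbb Z\cap[0,1]:\kappa(p-\pi(\gamma))^2\le34h\},\qquad \rho_k=\frac{h}{\epsilon Tw}\cdot\frac{w_k}{w_{k-1}w_{k+1}}.$$
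Note that $1\le|\mathcal Q_h(\gamma)|=O(w_0/w_{-1})$ and $\rho_k\le1/(\epsilon^2T)\le1$.

> **Algorithm 1: Nested-Audit (audit stage).** Start with no probes and $Z=0$. In each round:
>
> 1. Observe $\gamma_t$. If $\gamma_t<\gamma_{\min}$, raise the alarm immediately.
> 2. Call an auditor *busy* if one of its regions containing $\gamma_t$ holds a probe. Select one such probe of the first busy auditor, and let $\tilde p_t$ be its next price. If no auditor is busy, set $\tilde p_t=\pi(\gamma_t)$.
> 3. Draw a fair sign $\xi_t$. If $\xi_t=1$, post $\pi(\gamma_t)$. Otherwise post $\tilde p_t$ and serve the selected probe, if any.
> 4. Add $\xi_tp_tX_t$ to $Z$. Raise the alarm if $Z>\epsilon T$.
> 5. For each auditor that was not busy and each $0\le k\le r$, with probability $\rho_k$, open a probe in the level-$k$ region containing $\gamma_t$:
>    - For $k=0$, use $(p,\pi(\gamma_t))$ with $p$ uniform in $\mathcal Q_h(\gamma_t)$.
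>    - For $k\ge1$, pick a uniform level-$(k-1)$ subregion. Copy the prices of the probe it held at the start of the round, if any.
>
> Alarms from steps 3 and 4 take effect at the end of the round.

In a linear environment, revenue falls quadratically around an optimal price that is Lipschitz in inventory. Serving a level-$k$ probe therefore costs about $h+w_k^2$. Appendix A shows that these costs total $\tilde O(W)$, where
$$W=\epsilon^{-2}\max_{0\le k\le r}\frac{w_k^3}{w_{k-1}w_{k+1}}.\tag{1}$$
It remains to choose widths for which a harmful error in the fit is detected in time.

### 3.1 Warm-Up: both rates under oblivious inventory

An oblivious sequence cannot avoid a region because a probe was opened there. Apart from the last few visits to each region, probes are completed, so one level suffices. With $r=0$ and $w_1=1$, equation (1) gives $W=O(\epsilon^{-3/2})$, which is $O(\sqrt T)$ at $\epsilon\asymp T^{-1/3}$.

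**Theorem 3.1.** *Under oblivious inventory, Nested-Audit with $\epsilon\asymp T^{-1/3}$, $r=0$ and $w_1=1$ has expected regret $\tilde O(\sqrt T)$ in every linear environment and $\tilde O(T^{2/3})$ in every monotone environment.*

The proof is in Appendix A.

### 3.2 Nested-Audit under adaptive inventory

An adaptive rule can leave a region as soon as it holds a probe that would expose the fit. Copying counters this move. If inventory stays nearby, the probe is eventually copied to a larger region, and the rule must leave that region too.

We choose the widths to equalize the terms of (1). Let $\psi=(3-\sqrt5)/2$, so that $\psi^2-3\psi+1=0$, and set
$$\omega_k=\frac\psi2+\frac{1-\psi}{2}\psi^k .$$
Then $\omega_{-1}=1$, $\omega_0=1/2$, and $3\omega_k-\omega_{k-1}-\omega_{k+1}=\psi/2$.

Take $r=\lceil\log_2m\rceil$. For $0\le k\le r$, let $w_k$ be $\epsilon^{\omega_k}$ rounded up to a power of two, and set $w_{r+1}=w_r$. Since $\omega_r-\omega_{r+1}\le1/m$, this last choice loses only a constant factor. Hence $W=O(\epsilon^{-2+\psi/2})=O(\epsilon^{-\alpha})$.

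**Theorem 3.2.** *Let $T^{-1/3}\le\epsilon\le1/4$ and $\alpha=(5+\sqrt5)/4$. Under adaptive inventory, Nested-Audit with these widths has expected regret $\tilde O(\sqrt T+\epsilon^{-\alpha})$ in every linear environment and $\tilde O(\epsilon T)$ in every monotone environment.*

The proof is in Appendix A. In particular, each of the rates $\sqrt T$ and $T^{2/3}$ remains attainable on its own under adaptive inventory.

## 4 Lower Bound

We hide profitable prices in a fixed linear law and move the inventory so that finding them is expensive. Let $\ell$ be a large integer, and set
$$\epsilon=\ell^{-10},\qquad\Lambda=\log(1/\epsilon),\qquad u=\ell^{-5}/60,\qquad H=\lfloor\ell^{20}/(400\Lambda)\rfloor.$$

**The base law.** Let $Y_t(p)=1-0.8p+N_t$, with $N_t$ uniform on $[-0.1,0.1]$, and denote its revenue by $R_0$. All inventories will lie in $[0.35,0.6]$. Assumption 2.2 then holds, for example, with
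$$(a_{\max},b_{\min},b_{\max},c,L,\gamma_{\min})=(1.01,\,0.79,\,1,\,0.1,\,10,\,1/3).$$
Lemma B.1 shows that each $q\in[0.65,0.8]$ is optimal at some inventory $\bar\gamma(q)\in[0.35,0.6]$.

**Sites and cells.** The *sites* are the integers
$$i=3\ell^3z+2\ell^2k+j,\qquad 0\le z<\ell^2,\quad0\le k<\ell,\quad0\le j<\ell^2.$$
Sites with the same $(z,k)$ form a *block*, and sites with the same $z$ form a *zone*. Distinct blocks are more than $\ell^2$ apart. Zones $z$ and $z'$ are at least $\ell^3|z-z'|$ apart.

Site $i$ has price $q_i=0.65+3ui$ and inventory $\bar\gamma(q_i)$. Its *cells* are $K=\lfloor\ell^5/120\rfloor$ disjoint open intervals of length $2\epsilon$ inside $[q_i+u,q_i+2u]$.

**Needles.** Give the cells independent Bernoulli labels $\theta_J$ with mean $x=\Lambda/K$. A cell with $\theta_J=1$ is a *needle*. Inside a needle, let $\lambda_\theta(p)$ be the distance from $p$ to its boundary. Elsewhere set $\lambda_\theta(p)=0$. The demand law indexed by $\theta$ replaces the noise density at price $p$ by
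$$5\big(1+\lambda_\theta(p)\operatorname{sgn}y\big),\qquad|y|\le0.1 .$$

**The inventory rule.** Suppose inventory is at site $i$. The round's *charge* is $\max\{1,|i-i'|^2\}$ if the price lies in a cell of site $i'$, and zero if it lies in no cell. A *visit* to a site holds its inventory until the charge accumulated during the visit reaches $H$.

The zones are used in order, and all blocks start *open*. A *lap* visits each site in the open blocks of the current zone once, in increasing order.

1. After each lap, close every open block of the zone that has a needle played at least $H$ times since the zone began. Close each other open block of the zone independently with probability $\ell^{-3}$.
2. After every $\ell^2$ laps, *abandon* the zone if one of its needles has been played at least $H$ times since that needle's block closed. Otherwise abandon it with probability $1/\ell$.
3. End the zone when it is abandoned, when at least half of its blocks are closed, or after $\ell^3$ laps.

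After the last zone, inventory stays at site $0$. This defines the environment $\mathcal E_\theta$. Let $\mathbb P_1$ be the law of the interaction with $\theta$ random.

The linear environment $\mathcal E_{\rm lin}$, with law $\mathbb P_0$, uses the base demand and the same schedule. It draws the decisions in rules 1 and 2 from their conditional law under $\mathbb P_1$, given the preceding inventories, prices, sales and decisions. This conditional law is well defined because all the sales distributions at a given price and inventory are equivalent. It does not depend on the policy, whose factors cancel in Bayes' formula.

**Why the needles stay hidden.** Laps prevent the learner from concentrating on one cell between decisions. Random closures act as decoys, as in randomized response (Warner, 1965). The spacing makes the remaining suspects expensive to test. Lemma B.2 proves the following bounds, up to a suitable stopping time.

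| Type | Location of the played cell | Charge at least | Posterior probability of a needle at most |
|---|---|---|---|
| 0 | Open block of the current zone | $1$ | $4x$ |
| 1 | Closed block of the current zone | $\ell^4$ | $4x\ell^3$ |
| 2 | Another zone | $\ell^6$ | $4x\ell^4$ |

A round contributes at most $\epsilon^2$ times the squared posterior to the KL divergence between $\mathbb P_1$ and $\mathbb P_0$. In every row this is $\tilde O(\ell^{-28})$ per unit of charge. Each unit of charge costs $\Omega(\ell^{-10})$ regret under the base law. Distinguishing the two laws therefore costs $\tilde\Omega(\ell^{18})=\tilde\Omega(\epsilon^{-9/5})$, provided the zones last long enough.

**Theorem 4.1.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. For every $T$ and $\epsilon\in[T^{-1/3},\epsilon_0]$, there are a linear environment and a finite family of monotone environments, all with adaptive inventory, such that every policy has either*
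$$\mathbb E[\mathrm{Reg}_T]\ge\frac{c_0\,\epsilon^{-9/5}}{\log^2(1/\epsilon)}\quad\text{in the linear environment,}$$
*or $\mathbb E[\mathrm{Reg}_T]\ge c_0\epsilon T$ in some member of the family.*

The proof is in Appendix B. Taking $\epsilon$ to be $T^{-1/3}$ times a suitable power of $\log T$ shows that Threshold-UCB, and any modification that keeps its $\tilde O(T^{2/3})$ guarantee, has regret $\tilde\Omega(T^{3/5})$ on a linear instance. Taking $\epsilon$ to be $T^{-5/18}$ divided by such a power gives the bound $\tilde\Omega(T^{13/18})$ in the introduction.

## References

- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni and J. Schneider. Contextual bandits with cross-learning. *NeurIPS*, 2019.
- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.
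- N. Chatterji, V. Muthukumar and P. Bartlett. OSOM: a simultaneously optimal algorithm for multi-armed and linear contextual bandits. *AISTATS*, 2020.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
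- S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 1965.
- J. Xu, Y. Wang, X. Chen and Y.-X. Wang. Dynamic pricing with adversarially-censored demands. arXiv:2502.06168v2, 2026.
- Z. Ye and H. Jiang. Smoothness-adaptive dynamic pricing with nonparametric demand learning. arXiv:2310.07558, 2023.
- M. Zhang, Y. Wang and H. Luo. Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949, 2026.

## A Omitted Details in Section 3

We prove the two theorems together and then prove the five lemmas they use.

### A.1 Proof of Theorems 3.1 and 3.2

The fitting stage costs $O(\sqrt T)$. Condition on its outcome. By Lemma C.1, the conditional expected regret after any alarm is $\tilde O(T^{2/3})=\tilde O(\epsilon T)$. Below, sums over $t$ run over the audit stage, and $\pi_t=\pi(\gamma_t)$.

Let $\mathcal G$ be the event that every completed probe estimates its discrepancy within $h/m$. Services are chosen before demand is drawn. By Lemma C.2, each of a probe's two sample means errs by more than $h/(2m)$ with probability at most $2T^{-4}$. At most $Tm^2(r+1)$ probes are opened, so $\mathbb P(\mathcal G^c)\le1/T$. Since regret is at most $T$, this failure event costs at most one.

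Set $\nu_t=h+w_k^2$ if a level-$k$ probe of auditor $(h,w)$ is selected in round $t$, and $\nu_t=0$ if none is selected. A selection leads to a service with probability $1/2$. The expected number of selections for a given auditor and level is therefore at most $4nT\rho_k$. Using $n=\tilde O(w^2/h^2)$ and $(h+w_k^2)/h\le2w_k^2/\epsilon$ gives
$$\mathbb E\sum_t\nu_t\le\sum_{h,w,k}4nT\rho_k(h+w_k^2)=\tilde O(W).\tag{2}$$

**Linear environments.** By Lemma A.2, we may assume that a fit exists and satisfies $|\partial_pe|\le\eta$ and $|\pi-p^*|\le\eta/\kappa$, where $\eta=O(T^{-1/4}\log T)$ and $p^*(\gamma)$ is the true optimal price. Since $h\ge T^{-1/3}$, every discrepancy is at most
$$2\eta\sqrt{34h/\kappa}\le h/m.$$
Hence no probe raises the alarm on $\mathcal G$.

A selected level-$k$ probe descends from a level-$0$ probe opened at an inventory within $w_k$ of $\gamma_t$. Lemma A.1 gives
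$$|\tilde p_t-p^*(\gamma_t)|=O(\sqrt h+w_k+\eta).$$
By the same lemma, both $\pi_t$ and $\tilde p_t$ have regret $O(\eta^2+\nu_t)$. By (2), the audit stage costs $\tilde O(\sqrt T+W)$.

The increment of $Z$ has conditional mean
$$\tfrac12\big[R(\pi_t,\gamma_t)-R(\tilde p_t,\gamma_t)\big],\tag{3}$$
which is at most $O(\eta^2+\nu_t)$. The martingale part of $Z$ has increments bounded by $2$. Doob's inequality and (2) yield $\mathbb E\max Z=\tilde O(\sqrt T+W)$. By Markov's inequality, step 4 raises the alarm with probability $\tilde O(\sqrt T+W)/(\epsilon T)$. The total expected regret is thus $\tilde O(\sqrt T+W)$.

**Monotone environments.** Expression (3) is also the conditional mean of $R(\pi_t,\gamma_t)-R(p_t,\gamma_t)$. The final value of $Z$ is at most $\epsilon T+1$, so optional stopping gives
$$\mathbb E\sum_t\big[R(\pi_t,\gamma_t)-R(p_t,\gamma_t)\big]\le\epsilon T+1.$$
It remains to bound $\sum_t\Delta(\gamma_t)$, where $\Delta(\gamma)=\sup_pR(p,\gamma)-R(\pi(\gamma),\gamma)$.

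Call a probe *decisive* if its discrepancy is at least $11h/m$. Let $\sigma$ be the earlier of the last audit round and the first completion of a decisive probe. On $\mathcal G$, such a completion raises the alarm, so $\sigma$ is the last audit round.

Lemma A.3 assigns a *witness* auditor to each $\gamma\ge\gamma_{\min}$ with $\Delta(\gamma)\ge32\epsilon$. Say that auditor $(h,w)$ *misses* round $t$ if it is the witness for $\gamma_t$ and neither it nor any earlier auditor is busy. Let $M_{h,w}$ count its misses up to $\sigma$.

If the witness does not miss, the selected probe has accuracy parameter at least $h$, so $\Delta(\gamma_t)\le64h\le64\nu_t$. Therefore
$$\sum_{t\le\sigma}\Delta(\gamma_t)\le32\epsilon T+64\sum_t\nu_t+64\sum_{h,w}hM_{h,w}.$$
Apply (2), together with Lemma A.4 for Theorem 3.1 or Lemma A.5 for Theorem 3.2. Since $W=O(\epsilon^{-2})=O(\epsilon T)$, the expectation is $\tilde O(\epsilon T)$. ∎

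### A.2 Supporting lemmas

The first lemma is a global form of the curvature properties used by Xu et al. (2026).

**Lemma A.1.** *For a linear law and $\gamma\in[\gamma_{\min},1]$, revenue has a unique maximizer $p^*=p^*(\gamma)$, and*
$$\kappa(p-p^*)^2\le R(p^*,\gamma)-R(p,\gamma)\le O(1)\,(p-p^*)^2.$$
*If $|f'-\partial_pR(\cdot,\gamma)|\le\eta$ on $[0,1]$, then every maximizer of $f$ is within $\eta/\kappa$ of $p^*$. In particular, $p^*(\cdot)$ is $O(1)$-Lipschitz.*

*Proof.* The function $s$ is concave in $p$, and
$$\partial_pR(p,\gamma)=s(p,\gamma)-bpF_p(\gamma).\tag{4}$$
This derivative is $O(1)$-Lipschitz in both arguments. It is positive at $p=0$ and equals $a-2b\le0$ at $p=1$, so it vanishes at some $p^*\in(0,1]$. The tangent to $s$ there gives $s(p,\gamma)\le s(p^*,\gamma)(2-p/p^*)$. Hence
$$R(p^*,\gamma)-R(p,\gamma)\ge\frac{s(p^*,\gamma)}{p^*}(p-p^*)^2.\tag{5}$$
The coefficient is at least $R(p^*,\gamma)\ge R(1/2,\gamma)\ge\kappa$, because $Y_t(1/2)\ge b/2$. The upper bound follows from the Lipschitz derivative.

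If $q$ maximizes $f$, then
$$\kappa(q-p^*)^2\le R(p^*,\gamma)-R(q,\gamma)\le\eta|q-p^*|.$$
Taking $f=R(\cdot,\gamma')$ proves the last claim. ∎

**Lemma A.2.** *In a linear environment, with probability at least $1-1/T$, a fit exists and $|\partial_pe|\le\eta=O(T^{-1/4}\log T)$ on $[0,1]^2$. Consequently $|\pi-p^*|\le\eta/\kappa$ on $[\gamma_{\min},1]$.*

*Proof.* At both fitting prices, every linear law is supported in $[0,\gamma_{\min}]$, so the sales are uncensored. Put $d=T^{-1/4}\log T$. By Lemma C.3, the true law is an admissible fit with probability at least $1-1/T$.

The chosen and true CDFs at these prices then differ by at most $2d$, and so do their means. Thus $|b-\hat b|\le4d/\delta$. Since $F_p(y)=F_1(y-b(1-p))$, the CDFs differ by $O(d)$ at every price, and so do the expected sales. Formula (4) holds for all $\gamma\in[0,1]$ and gives the bound on $\partial_pe$. Lemma A.1 gives the last claim. ∎

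The next lemma shows that a costly recommendation can be exposed by a single probe.

**Lemma A.3.** *In a monotone environment, suppose $\gamma\ge\gamma_{\min}$ and $\Delta(\gamma)\ge32\epsilon$. There is an auditor $(h,w)$ with $\Delta(\gamma)\le64h$ and a price $p\in\mathcal Q_h(\gamma)$ such that $(p,\pi(\gamma))$ is decisive on that auditor's band at $\gamma$.*

*Proof.* Write $\pi=\pi(\gamma)$. Choose $q$ with $R(q,\gamma)-R(\pi,\gamma)\ge\Delta(\gamma)/2$, and put
$$V=R(q,\gamma)-R(\pi,\gamma)+\kappa(q-\pi)^2\in[16\epsilon,2].$$
Let $h$ be the power of two with $16h\le V<32h$. Then $\epsilon\le h\le1/8$ and $\Delta(\gamma)\le64h$.

Round $q$ down to a multiple $p$ of $h$. Revenue falls by at most $h$, and the quadratic term changes by at most $2h$. Hence $p\in\mathcal Q_h(\gamma)$. Lemma A.1, applied to the fitted law, gives
$$e(p,\gamma)-e(\pi,\gamma)\ge R(p,\gamma)-R(\pi,\gamma)+\kappa(p-\pi)^2\ge13h.$$
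In its second argument, $e$ vanishes at zero and is $1$-Lipschitz, being a difference of nondecreasing $1$-Lipschitz functions. The left side is therefore still at least $11h$ at inventory $\lfloor\gamma\rfloor_h$. The bands for $w=1/2,1/4,\dots,h$ tile $[0,\lfloor\gamma\rfloor_h]$. There are at most $m$ of them, so one has discrepancy at least $11h/m$. ∎

The last two lemmas bound the number of misses.

**Lemma A.4.** *For oblivious inventory, $r=0$ and $w_1=1$, we have $\mathbb E[hM_{h,w}]=\tilde O(\epsilon T)$.*

*Proof.* Imagine continuing the audit stage while ignoring the alarms from steps 3 and 4. Openings and services then depend only on the fit, the inventories and the learner's coins.

Call a round *available* if no earlier auditor is busy, and *usable* if in addition $\xi_t=-1$. Condition on all signs and on the earlier auditors' coins, which fixes both sets of rounds. A probe of $(h,w)$ is served in the next $2n$ usable rounds in its region.

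Fix $t^*\le T$. Call a round *early* if at least $2n$ usable rounds in its region follow it by time $t^*$. By Lemma A.3, each miss opens a decisive probe with conditional probability at least
$$\rho_0/|\mathcal Q_h(\gamma_t)|=\Omega(h/(\epsilon T)).$$
A probe opened in an early round is completed by $t^*$. Thus, except with probability $T^{-3}$, either a decisive probe is completed by $t^*$ or there are $O(\epsilon T\log T/h)$ early misses. Take a union bound over $t^*$, and then use $t^*=\sigma-1$.

Now remove the conditioning. Availability is determined before the current sign is drawn. By Lemma C.2, the $8n$ available rounds that follow a given round in its region include fewer than $2n$ usable ones with probability at most $e^{-n}\le T^{-8}$. After another union bound, each region has at most $8n$ misses up to $t^*$ that are not early.

Since $M_{h,w}\le T$ on the failure events,
$$\mathbb E[hM_{h,w}]\le O(\epsilon T\log T)+\frac{8nh}{\min\{w,w_0\}}=\tilde O(\epsilon T+\epsilon^{-3/2})=\tilde O(\epsilon T).\qquad∎$$

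**Lemma A.5.** *For adaptive inventory and $w_{r+1}=w_r$, we have $\mathbb E[hM_{h,w}]=O((r+1)\epsilon T)$.*

*Proof.* Consider a missed round $t\le\sigma$. Let $k\le r$ be the least level such that the level-$(k+1)$ region $U$ containing $\gamma_t$ has no decisive probe in any of its level-$k$ subregions. Such a level exists, because the regions at levels $r$ and $r+1$ coincide and the auditor is not busy. Label the round $(k,U)$. The label is determined before the round's coins are tossed.

If $k=0$, the round opens a decisive level-$0$ probe with probability $\Omega(\rho_0w_{-1}/w_0)$, by Lemma A.3.

If $k\ge1$, minimality of $k$ shows that the current level-$k$ region contains a decisive level-$(k-1)$ probe. This region has at most $w_k/w_{k-1}$ subregions, and copying preserves the band and hence the discrepancy.

In both cases, a decisive level-$k$ probe is opened inside $U$ with probability
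$$\Omega\Big(\frac{\rho_kw_{k-1}}{w_k}\Big)=\Omega\Big(\frac{h}{\epsilon Tww_{k+1}}\Big).$$
That probe is present at the start of every later round up to $\sigma$, so the label cannot recur. Each label therefore occurs $O(\epsilon Tww_{k+1}/h)$ times in expectation. For each $k$ there are $1/\min\{w,w_{k+1}\}\le1/(ww_{k+1})$ regions $U$. Summing over labels proves the lemma. ∎

## B Omitted Details in Section 4

We prove Theorem 4.1 from three lemmas and then prove those lemmas. All constants in this appendix are absolute.

### B.1 Proof of Theorem 4.1

Take $\ell=\lfloor\epsilon^{-1/10}\rfloor$ and replace $\epsilon$ by $\ell^{-10}$. For small $\epsilon_0$, this changes $\epsilon$ by a factor of at most two, and $T\ge\ell^{30}$. Put
$$B=\beta\ell^8H,\qquad\beta=c_1/\Lambda,$$
where $c_1\in(0,1)$ is chosen below. For large $\ell$ we have $x=O(\Lambda\ell^{-5})\le1/2$, and each round's charge is at most $9\ell^{10}\le H\le B$.

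Let $\mathcal H_t$ contain the learner's seed and the record through round $t$, including all decisions under rules 1 and 2. Then $\gamma_t$ and $p_t$ are $\mathcal H_{t-1}$-measurable.

If $p_t$ lies in cell $J$, the law of the sale under $\theta_J=1$ has density $1+\zeta_t$ relative to its law under $\theta_J=0$. Here $|\zeta_t|\le\epsilon$, since the same bound holds before censoring. Let $\Gamma_t(J)$ be the product of these factors over the plays of $J$ through round $t$.

Let $\tau$ be the first round at whose end one of the following holds, and set $\tau=T$ if there is no such round:

- **(a)** the total charge is at least $B$;
- **(b)** the last zone has ended;
- **(c)** some cell played at most $22H$ times has $\Gamma_t(J)>2$.

The total charge through $\tau$ is at most $2B$. By the spacing of the sites, the numbers of rounds of types 0, 1 and 2 through $\tau$ are at most
$$2B,\qquad2B/\ell^4,\qquad2B/\ell^6.\tag{6}$$

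Let $x_t$ be the $\mathbb P_1$-probability, given $\mathcal H_{t-1}$, that $p_t$ lies in a needle. The conditional law of the sale under $\mathbb P_1$ has density $1+x_t\zeta_t$ relative to its law under $\mathbb P_0$. Its KL divergence is at most its $\chi^2$ divergence, which is at most $x_t^2\epsilon^2$. The decisions contribute no divergence, by the definition of $\mathcal E_{\rm lin}$. The chain rule, Lemma B.2 and (6) give
$$\mathrm{KL}\big(\mathbb P_1|_{\mathcal H_\tau}\,\big\|\,\mathbb P_0|_{\mathcal H_\tau}\big)\le32x^2\epsilon^2B(1+\ell^2+\ell^2)=O(\beta\Lambda)=O(c_1).$$
By Pinsker's inequality and Lemma B.3, we can choose $c_1$ so that the total variation distance on $\mathcal H_\tau$ and the $\mathbb P_1$-probability of (b) at $\tau$ are both at most $1/10$.

Suppose the expected regret in $\mathcal E_{\rm lin}$ is at most $\epsilon B/90000$. By Lemma B.1(ii) and Markov's inequality, (a) holds at $\tau$ with $\mathbb P_0$-probability at most $1/10$. Its $\mathbb P_1$-probability is therefore at most $1/5$.

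By Lemma B.3, event (c) has probability at most $\epsilon$. The probability that some site has no needle is at most $\ell^5e^{-xK}=\ell^{-5}$. Thus, with $\mathbb P_1$-probability at least $1/2$, none of (a)–(c) occurs by round $T$ and every site has a needle.

On this event, fewer than $B\le\ell^{28}\le T/2$ prices lie in cells. Every other round has regret at least $\epsilon/100$, by Lemma B.1(iii). The expected regret averaged over $\theta$ is therefore at least $\epsilon T/400$, and some $\mathcal E_\theta$ has at least this regret. Finally, $\epsilon B=\Theta(\epsilon^{-9/5}/\Lambda^2)$. ∎

### B.2 Supporting lemmas

The first lemma checks the properties of the demand laws.

**Lemma B.1.** *Every $q\in[0.65,0.8]$ is optimal for the base law at some inventory $\bar\gamma(q)\in[0.35,0.6]$. These inventories can be chosen so that:*

*(i) every $\mathcal E_\theta$ is monotone;*

*(ii) in $\mathcal E_{\rm lin}$, each round's regret is at least $\epsilon/9000$ times its charge;*

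*(iii) in $\mathcal E_\theta$, if the current site has a needle, every price outside the cells has regret at least $\epsilon/100$.*

*Proof.* Under the base law, if $v=5\gamma+4p-4.5$ lies in $[0,1]$, then $F_p(\gamma)=v$ and $s(p,\gamma)=\gamma-v^2/10$. For $v\in[1/2,1]$, take
$$\gamma=\frac{3v^2+9v}{10(1+v)},\qquad q=\frac{9+2v-v^2}{8(1+v)}.$$
Substitution gives $F_q(\gamma)=v$ and $s(q,\gamma)=0.8qv$, so (4) vanishes. As $v$ goes from $1/2$ to $1$, the inventory increases from $0.35$ to $0.6$, and $q$ moves continuously from $0.8125$ to $0.625$. This defines $\bar\gamma(q)$, with $F_q(\bar\gamma(q))\ge1/2$.

The coefficient in (5) is $0.8v\ge0.4$, and $\partial_pR_0$ is $4.8$-Lipschitz in $p$. Hence
$$0.4(p-q)^2\le R_0(q,\bar\gamma(q))-R_0(p,\bar\gamma(q))\le2.4(p-q)^2.\tag{7}$$

(i) At demand level $d$, put $y=d-1+0.8p$. For $|y|\le0.1$, the perturbed CDF equals
$$5y+\tfrac12-5\lambda_\theta(p)(0.1-|y|).$$
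Outside this range it is $0$ or $1$. Since $\lambda_\theta$ is $1$-Lipschitz and at most $\epsilon$, the derivative in $p$ inside the range is at least $4(1-\epsilon)-1/2>0$ almost everywhere. Demand is therefore stochastically decreasing in price.

(ii) A price in a cell of site $i'$ is at least $u\max\{1,|i-i'|\}$ away from $q_i$. Apply (7), using $0.4u^2=\epsilon/9000$.

(iii) Let $p$ be the center of a needle of the current site $i$. Since $p\ge q_i$, the inventory is at least the base median of demand at $p$. The perturbation therefore raises expected sales by at least
$$5\epsilon\int_{-0.1}^0(0.1-|y|)\,dy=\epsilon/40.$$
By (7), the revenue at $p$ exceeds the base optimum by at least
$$0.65\epsilon/40-2.4(2u)^2\ge\epsilon/100.$$
Prices outside the cells keep their base revenue. ∎

The next lemma limits what the inventory rule reveals.

**Lemma B.2.** *For $t\le\tau$, the posterior $x_t$ is at most $4x$, $4x\ell^3$ and $4x\ell^4$ in rounds of types 0, 1 and 2, respectively.*

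*Proof.* We first show that a needle is played at most $22H$ times before the last zone ends. During one visit, a cell at site distance $d$ is played at most
$$\lceil H/\max\{1,d^2\}\rceil\le2H/\max\{1,d^2\}$$
times. We count a needle's plays in three periods, using $\sum_{d\ge1}d^{-2}<7/4$.

- *Another zone is current.* Each zone has at most $\ell^6$ visits. These contribute at most $2\sum_{j\ge1}\ell^6\cdot2H/(j\ell^3)^2\le7H$ plays.
- *Its zone is current and its block is open.* Before the latest lap of this period, the count for the period was below $H$, by rule 1. One lap adds at most $2H(1+2\sum_dd^{-2})\le9H$. The total is at most $10H$.
- *Its zone is current and its block is closed.* One lap adds at most $2\sum_{d>\ell^2}2H/d^2\le4H/\ell^2$. The count for this period starts at zero and is below $H$ whenever the zone survives rule 2. At most $\ell^2$ laps pass before the next check, so the total is at most $5H$.

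A cell played more than $22H$ times therefore has posterior zero.

For any other cell $J$, we have $\Gamma_{t-1}(J)\le2$ because $t\le\tau$. Fix the other labels and compare the likelihoods of $\mathcal H_{t-1}$ under $\theta_J=1$ and $\theta_J=0$. The sales contribute the factor $\Gamma_{t-1}(J)$. Only the decisions about the block and zone of $J$ depend on $\theta_J$:

- A decision not to close, or not to abandon, is no more likely when $\theta_J=1$.
- A closure has probability at least $\ell^{-3}$ under either label, so it contributes a factor of at most $\ell^3$. It happens at most once.
- An abandonment similarly contributes a factor of at most $\ell$, at most once.

Sum over the other labels and multiply by the prior odds $x/(1-x)\le2x$. The posterior odds are at most $4x$, multiplied by $\ell^3$ if the block has closed and by $\ell$ if the zone has been abandoned. The current zone has not been abandoned, so the three bounds follow. ∎

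The final lemma shows that the construction is unlikely to stop for reasons (b) or (c).

**Lemma B.3.** *Under $\mathbb P_1$, event (b) holds at $\tau$ with probability $O(\beta\Lambda)$, and event (c) with probability at most $\epsilon$.*

*Proof.* A completed lap has at least $\ell^3/2$ visits and hence charge at least $\ell^3H/2$. At most $4\beta\ell^5$ laps are therefore completed by $\tau$. We bound the expected number of zones that end for each reason.

*Lap limit.* At most $4\beta\ell^2$ zones complete $\ell^3$ laps.

*Closed blocks.* The expected number of random closures is at most $4\beta\ell^5\cdot\ell\cdot\ell^{-3}=4\beta\ell^3$. Every other closure requires $H$ type-0 plays of a needle in that block. By (6) and Lemma B.2, their expected number is at most
$$\frac{4x\cdot2B}{H}=O(\beta\Lambda\ell^3).$$
Ending a zone requires $\ell/2$ closures, so $O(\beta\Lambda\ell^2)$ zones end this way in expectation.

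*Abandonment.* Rule 2 is applied at most $4\beta\ell^3$ times, which gives at most $4\beta\ell^2$ random abandonments in expectation. Every other abandonment requires $H$ type-1 plays of a needle in that zone. Their expected number is at most
$$\frac{4x\ell^3\cdot2B}{\ell^4H}=O(\beta\Lambda\ell^2).$$

Event (b) requires all $\ell^2$ zones to end, so Markov's inequality proves the first claim.

For (c), condition on $\theta$ and fix a cell. Over its successive plays, the variables $\zeta_t$ lie in $[-\epsilon,\epsilon]$ and have conditional means in $[0,\epsilon^2]$. Also, $\log\Gamma_t(J)$ is at most their sum, and $22H\epsilon^2<\log2-1/2$. For $\Gamma_t(J)$ to exceed $2$ within $22H$ plays, a centered partial sum must therefore exceed $1/2$. By Lemma C.2, this has probability at most
$$\exp\big(-1/(176H\epsilon^2)\big)\le\epsilon^2.$$
There are fewer than $1/\epsilon$ cells, and a union bound completes the proof. ∎

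## C Auxiliary Lemmas

**Lemma C.1 (Zhang et al., 2026, Theorem 3.2).** *In every monotone environment with adaptive inventory, Threshold-UCB run for $T'\ge2$ rounds has expected regret $O(T'^{2/3}\log^{1/3}T')$.*

**Lemma C.2 (Hoeffding, 1963; maximal martingale form).** *Let $V_1,\dots,V_n$ be adapted to a filtration $(\mathcal F_i)$ and take values in an interval of length $d$. For every $y>0$,*
$$\mathbb P\Big(\max_{k\le n}\sum_{i\le k}\big(V_i-\mathbb E[V_i\mid\mathcal F_{i-1}]\big)\ge y\Big)\le\exp\Big(-\frac{2y^2}{nd^2}\Big).$$

**Lemma C.3 (Massart, 1990).** *The empirical CDF $\hat F$ of $n$ independent draws from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>d)\le2e^{-2nd^2}$ for every $d>0$.*
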